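# WHEN THE COSTS OF BINARY SEARCH AND CONVEX OPTIMIZATION ADD, AN APPLICATION TO CONSTRAINED RESOURCE ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vázquez-Abad and Fenn (2016) asked how few simulations suffice to find the smallest of $n$ resource levels at which a constraint can be met, when the constraint is convex in a continuous control and monotone in the resource. Nesting an optimizer inside a binary search multiplies its cost by $\log n$. We show that this product can be avoided. With bounded stochastic gradients and a small tolerance, the minimax cost in high dimension is, up to constants, that of one convex optimization *plus* one noisy binary search. For a class of inner methods of cost $Q$, which includes accelerated and cutting plane methods with exact oracles, a backtracking rule takes $O(\log n+Q\log\log n)$ steps. For deterministic algorithms with a separation oracle in unrestricted dimension, the factor $\log\log n$ cannot be replaced by one of smaller order. With bounded noisy values of a Lipschitz constraint and no gradients, the coefficient of $\log n$ can be made independent of the dimension.

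## 1 INTRODUCTION

An airport wants the smallest fleet of buses for which some schedule meets a service standard. Vázquez-Abad and Fenn (2016) abstracted this into a mixed problem with an integer resource $b$ and a continuous control $u$. They proposed a binary search on $b$ that runs a truncated optimization over $u$ at each level it visits. They observed that effort spent at the wrong levels is largely wasted, and they left open how to backtrack and how much can be gained by retaining earlier information.

The difficulty is that the levels are linked by monotonicity alone. Their optimal controls may be far apart, and a level far from the answer may be as hard to classify as an adjacent one. The standard method therefore solves one feasibility problem per bisection step (Boyd and Vandenberghe 2004, Section 4.2.5). An optimal noisy binary search (Karp and Kleinberg 2007; Gretta and Price 2023) still calls the inner solver on the order of $\log n$ times.

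We show that the levels can share almost all of this work. Table 1 gives the orders of magnitude, with the assumptions made precise below.

**Table 1:** Cost for $n$ levels, tolerance $\varepsilon$, a control set of diameter $D$, and fixed confidence.

| Information available | Nested search | This paper |
|---|---|---|
| Stochastic gradients bounded by $M$, bounded noise of variance $\sigma^2$, small $\varepsilon$ | $(M^2D^2+\sigma^2)\varepsilon^{-2}\log n$ | $(M^2D^2+\sigma^2\log n)\varepsilon^{-2}$ |
| Exact values and $\beta$-Lipschitz gradients | $\sqrt{\beta D^2/\varepsilon}\,\log n$ | $\log n+\sqrt{\beta D^2/\varepsilon}\,\log\log n$ |
| Separation oracle, nonempty feasible sets of relative volume at least $2^{-q}$ | $q\log n$ | $\log n+q\log\log n$ |
| Bounded noisy values of a Lipschitz constraint | (cost of one solve) $\cdot\log n$ | $\varepsilon^{-2}\log n\ +$ a term free of $n$ |

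Section 2 states the model. Section 3 presents the methods and their guarantees. Section 4 proves that the first row is minimax optimal in high dimension, and that deterministic methods cannot improve the iterated logarithm in the third.

## 2 RESOURCE ALLOCATION UNDER A CONVEX CONSTRAINT

Let $U\subset\mathbb R^d$ be a convex body of diameter at most $D$, and let $n\ge2$. The risk of control $u$ at level $b$ is $G(u,b)$, shifted so that the admissible risk is zero. The problem is to find

$$b^*=\min\{b\in\{1,\dots,n\}: f(b)\le0\},\qquad f(b)=\min_{u\in U}G(u,b).$$

**Assumptions.** The following hold throughout.

(A). For each $b$, the function $G(\cdot,b)$ is convex and continuous.

(B). For each $u$, the function $G(u,\cdot)$ is nonincreasing.

(C). $f(n)\le0$.

Fix a minimizer $u^*$ of $G(\cdot,b^*)$. By (B), $G(u^*,b)\le0$ for all $b\ge b^*$. An *$\varepsilon$-solution* is a pair $(\hat u,\hat b)$ with

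$$\hat b\le b^*\quad\text{and}\quad G(\hat u,\hat b)\le\varepsilon .$$

If $b^*=1$ or $f(b^*-1)>\varepsilon$, this forces the correct selection $\hat b=b^*$. No such gap is assumed.

In Sections 3.1 and 4.1, a simulation at $(u,b)$ returns a value estimate $Y$ and a gradient estimate $Z$. They define the estimated tangent $\ell(v)=Y+\langle Z,v-u\rangle$. Means and variances below are conditional on all the randomness of earlier simulations.

(D). $\|Z\|\le M$ and $|\ell|\le B$ on $U$. Also $\mathbb EY\ge G(u,b)-\varepsilon/8$ and $\operatorname{Var}Y\le\sigma^2$.

(E). For each $v\in U$ there is a random variable $Y^v\ge\ell(v)$, not necessarily observed, with $|Y^v|\le B$, $\mathbb EY^v\le G(v,b)+\varepsilon/8$ and $\operatorname{Var}Y^v\le\sigma^2$.

REMARK. Suppose that $Y=g(u,b,\xi)$ for a bounded sample function that is convex in $u$, and that $Z$ is its subgradient. Then one can take $Y^v=g(v,b,\xi)$, so $\sigma^2$ is just the variance of the simulation output. For general unbiased estimators one can take $Y^v=\ell(v)$. Independence is not required. Consecutive batches of a running Markov chain are admissible if the bias bounds hold from every initial state. This is a quantitative mixing condition, which a central limit theorem alone does not provide.

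## 3 MIXED OPTIMIZATION VIA SHARED EVIDENCE

The methods below advance the search before the current level has been classified. Evidence that level $b$ is infeasible counts against every candidate answer $h\le b$, and evidence that it is feasible counts against every $h>b$. The true answer can accumulate only about one solve's worth of evidence against it.

### 3.1 Stochastic Binary Search with Gradients

For $\delta\in(0,1)$ put

$$\theta=\frac\varepsilon8,\quad \lambda=\min\Big\{\frac1{32B},\frac{\theta}{16\sigma^2}\Big\},\quad \Lambda=\ln\frac{2n}\delta,\quad T=\Big\lceil\frac{64M^2D^2}{\theta^2}+\frac{7\Lambda}{\lambda\theta}\Big\rceil,\quad \eta=\frac{D}{2M\sqrt T}.$$

Each candidate $h$ carries a weight $w_h$, a control $z_h$ and a statistic $R_h$. Initially $w_h=1/n$, $R_h=0$, and all $z_h$ equal one point of $U$. Repeat the following $T$ times.

1. Let $b$ be the smallest level with $w_1+\dots+w_b\ge1/2$. Set $\alpha_h=1$ for $h<b$ and $\alpha_h=0$ for $h>b$. Choose $\alpha_b\in[0,1]$ so that $\sum_h\alpha_hw_h=1/2$.
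2. Simulate at level $b$ with control $u=2\sum_h\alpha_hw_hz_h$. Let $P(v)=1+\lambda(2\theta-\ell(v))$.
3. With $\Pi$ the projection onto $U$, update simultaneously

$$\begin{aligned}
w_h&\leftarrow w_h\big[\alpha_hP(z_h)+(1-\alpha_h)(2-P(u))\big],\\
z_h&\leftarrow\Pi\big(z_h-\eta\,\alpha_hZ/P(z_h)\big),\\
R_h&\leftarrow R_h+(1-\alpha_h)\big[\ln(2-P(u))-\tfrac34\lambda\theta\big].
\end{aligned}$$

Let $\hat b$ be the smallest $h$ with $R_h<-\Lambda$, or $n$ if there is none. Finally, run $T$ steps of projected stochastic gradient descent at level $\hat b$ with step size $2\eta$. Let $\hat u$ be the average of the controls simulated in this last run.

Candidates lying between consecutive visited levels have identical data, so at most $2T+1$ triples need to be stored.

**Lemma 1** *Let $X_t$ be adapted, with $|X_t|\le2B$ and conditional variance at most $\sigma^2$. Let $a_t\in[0,1]$ be predictable, and suppose that $X_t$ has conditional mean at least $\theta$ whenever $a_t>0$. Then, with probability at least $1-e^{-\Lambda}$,*

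$$\sum_{t=1}^Ta_t\big[\ln(1+\lambda X_t)-\tfrac34\lambda\theta\big]\ge-\Lambda .$$

*Proof.* Suppose $a_t>0$, and let $\mu\in[\theta,2B]$ be the conditional mean. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, we have conditionally

$$\mathbb E(1+\lambda X_t)^{-1}\le1-\lambda\mu+2\lambda^2(\sigma^2+\mu^2)\le1-\tfrac34\lambda\mu\le e^{-3\lambda\theta/4}.$$

Jensen's inequality gives $\mathbb E(1+\lambda X_t)^{-a_t}\le e^{-3a_t\lambda\theta/4}$. The exponential of minus the partial sum is therefore a supermartingale, and Markov's inequality applies. □

**Theorem 1** *Assume (A)–(E) and $0<\varepsilon\le B$. With probability at least $1-\delta$ the method returns an $\varepsilon$-solution. The number of simulations is*

$$2T=O\left(\frac{M^2D^2+(\sigma^2+B\varepsilon)\log(n/\delta)}{\varepsilon^2}\right),$$

*with an absolute implied constant.*

*Proof.* We have $|P-1|\le1/16$ on $U$, so the weights stay positive. Because $P$ is affine, $\sum_h\alpha_hw_hP(z_h)=P(u)/2$. Hence the updated weights sum to $P(u)/2+(2-P(u))/2=1$.

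First let $h$ satisfy $f(h)>4\theta$. If $\alpha_h<1$, then $b\le h$, so $Y-2\theta$ has conditional mean at least $\theta$. Since $2-P(u)=1+\lambda(Y-2\theta)$, Lemma 1 gives $R_h\ge-\Lambda$, except with probability $e^{-\Lambda}$.

Next let $h=b^*$, and write $\alpha_t,z_t$ for its data at iteration $t$. Its weight starts at $1/n$ and ends at most $1$. By concavity of the logarithm,

$$\ln n\ge\sum_t\alpha_t\ln P_t(z_t)+\sum_t(1-\alpha_t)\ln(2-P_t(u_t)).\tag{1}$$

The sequence $z_t$ is projected gradient descent on the convex functions $\varphi_t=-(\alpha_t/\lambda)\ln P_t$, whose gradients have norm at most $2M$. Expanding $\|z_{t+1}-u^*\|^2$ and summing gives

$$\sum_t\big(\varphi_t(z_t)-\varphi_t(u^*)\big)\le\frac{D^2}{2\eta}+2\eta M^2T=2MD\sqrt T\le\frac{\theta T}4.\tag{2}$$

If $\alpha_t>0$, then $b_t\ge b^*$, so $X_t=2\theta-Y_t^{u^*}$ has conditional mean at least $\theta$. Also $P_t(u^*)\ge1+\lambda X_t$. By Lemma 1, except with probability $e^{-\Lambda}$,

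$$\sum_t\alpha_t\ln P_t(u^*)\ge\tfrac34\lambda\theta\sum_t\alpha_t-\Lambda.\tag{3}$$

Combining (1)–(3) yields $R_{b^*}\le\ln n+\Lambda-\lambda\theta T/2<-\Lambda$. Thus $\hat b\le b^*$ and $f(\hat b)\le4\theta$.

For the last run, let $v$ minimize $G(\cdot,\hat b)$ and put $W_t=Y_t-Y_t^v$. The argument for (2), applied to the $\ell_t$, gives $\sum_tW_t\le MD\sqrt T\le\theta T/8$. Let $\mu_t$ be the conditional mean of $W_t$. Its conditional variance is at most $4\sigma^2$, and $\lambda|\mu_t-W_t|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\lambda(\mu_t-W_t)}\le e^{\lambda\theta/4}$ conditionally. Except with probability $e^{-\Lambda}$, it follows that

$$\sum_t\mu_t\le\theta T/8+\theta T/4+\Lambda/\lambda\le\theta T.$$

Since $\mu_t\ge G(u_t,\hat b)-f(\hat b)-2\theta$, convexity gives $G(\hat u,\hat b)\le7\theta<\varepsilon$. We have excluded at most $n+1$ events, each of probability at most $\delta/(2n)$. □

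Querying a weighted median goes back to Horstein (1963) and Burnashev and Zigangirov (1974). It underlies the methods of Waeber, Frazier, and Henderson (2011) and Gretta and Price (2023), which have no control to optimize. Inequality (2) is the regret bound of Zinkevich (2003). Averaging only the active candidates follows the specialist framework of Freund, Schapire, Singer, and Warmuth (1997). The new element is the coupling: each candidate optimizes its own likelihood factor, and one simulation at the averaged control serves all candidates.

### 3.2 Binary Search with Backtracking

The averaging above is tied to gradient descent. We now give a search that treats the inner method as a black box.

A *resumable test* maintains two kinds of records: evidence $y$ for feasibility and evidence $z$ for infeasibility. A *step* takes $(y,z,b)$ and extends exactly one of the two records. The *history* of a record is the list of levels at which it has been extended, and $|y|,|z|$ denote the lengths of the histories. Records start empty and may be copied. Any $y$ may be paired with any $z$. The test has *length* $Q$, a positive integer, if the following hold however the records were paired.

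(T1). If $|z|\ge Q$, some level in the history of $z$ is below $b^*$.

(T2). If $|y|\ge Q$ and the history of $y$ is nondecreasing and ends with $b$, then $y$ supplies a pair $(u,b)$ with $G(u,b)\le\varepsilon$.

Such a test settles one level in fewer than $2Q$ steps. Examples are given in Section 3.3.

Fix positive integers $k_0,H$ and put $k_j=2^jk_0$. A *bracket* $\mathcal B=(l,r,y,z,p)$ represents the candidates in $(l,r]$, where $0\le l<r\le n$. It must satisfy three conditions:

- The history of $y$ is nondecreasing, with all levels at most $l$.
- All levels in the history of $z$ are at least $r$.
- The integer $p\ge0$ satisfies $r-l\le\lceil n2^{-Hp}\rceil$.

Its *score* is $|y|+|z|+k_0p$.

To *probe* a level $l<b<r$ from $\mathcal B$ with effort $k$, run steps at $b$ on copies of $y$ and $z$ until one of them has grown by $k$. This takes fewer than $2k$ steps.

- If $z$ gets there first, becoming $z'$, call $b$ *low* and attach to it the bracket $(l,b,y,z',p)$.
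- If $y$ gets there first, becoming $y'$, call $b$ *high* and attach to it the bracket $(b,r,y',z,p)$.

The label may be wrong about the feasibility of $b$. The attached bracket is valid regardless, and its score exceeds that of $\mathcal B$ by $k$. By convention $l$ is low and $r$ is high, with nothing attached.

The search uses three procedures, each returning a partition of $(l,r]$ into brackets.

**Select$(\mathcal B,\mathcal P,k)$.** Probe every interior endpoint of the partition $\mathcal P$ from $\mathcal B$ with effort $k$. Some member of $\mathcal P$ has a low left endpoint and a high right endpoint. Choose one, and return it together with the brackets attached to its endpoints.

**Refine$_0(\mathcal B)$.** Perform $H$ bisection steps, stopping early if the interval reaches length one. Each midpoint is probed from $\mathcal B$ with effort $k_0$. It becomes the left endpoint if low and the right endpoint if high. For the final interval $(l',r']$, return $(l',r',y,z,p+1)$ together with the brackets attached to $l'$ and $r'$.

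**Refine$_j(\mathcal B)$, for $j\ge1$.**

1. Let $\mathcal P=\text{Select}(\mathcal B,\text{Refine}_{j-1}(\mathcal B),k_j)$, with chosen member $\mathcal C$.
2. Replace $\mathcal C$ in $\mathcal P$ by $\text{Refine}_{j-1}(\mathcal C)$.
3. Return $\text{Select}(\mathcal B,\mathcal P,k_j)$.

Each selection reviews earlier decisions with twice the effort, and may return to an interval that they had rejected.

**Lemma 2** *Refine$_j(\mathcal B)$ returns at most three brackets, each with score at least $\operatorname{score}(\mathcal B)+k_j$. It uses at most $k_j(2H+12j)$ steps.*

*Proof.* The case $j=0$ follows from the definitions. Let $j\ge1$. After line 1, the bracket $\mathcal C$ has gained at least $k_{j-1}$ over $\mathcal B$, and the others have gained $k_j$. After line 2 there are at most five brackets, and all have gained at least $k_j$. Line 3 preserves this gain and leaves at most three. The two selections make at most $2+4$ probes, so they add at most $12k_j$ steps to the two recursive calls. □

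**Theorem 2** *Given a resumable test of length $Q$, put $L=\lceil\log_2n\rceil$. An $\varepsilon$-solution can be found in*

$$O\big(L+Q\log(2\min\{Q,L\})\big)$$

*steps. In particular, $O(\log n+Q\log\log n)$ steps suffice for $n\ge4$.*

*Proof.* Let $\mu=\min\{Q,L\}$, $k_0=\lceil Q/L\rceil$, $H=\lceil L/Q\rceil$ and $J=\lceil\log_2(3\mu)\rceil$. Then $Q\le k_0\mu\le2Q$ and $H\mu\ge L$.

Apply Refine$_J$ to the interval $(0,n]$ with empty records and $p=0$. For each resulting bracket, collect the pair supplied by $y$ if $|y|\ge Q$. Also run the test at the bracket's right endpoint, from empty records, until one record has length $Q$. If that record is $y$, collect its pair. Return the collected pair of smallest level.

Every collected pair satisfies $G\le\varepsilon$, so it suffices to show that one has level at most $b^*$. Consider the bracket containing $b^*$. By (T1) it has $|z|<Q$. If $|y|\ge Q$, it supplies a pair of level at most $l<b^*$. Otherwise, since its score is at least $3\mu k_0$, we have $p\ge\mu$. Then $Hp\ge L$, so $r-l=1$ and $r=b^*$. By (T1) the final test at $r$ supplies a pair.

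Finally, $k_J\le12Q$ and $QH\le L+Q$. The total cost is at most $24L+30Q+144QJ$. □

The closest earlier result known to us is that of Gao, Guibas, Kirkpatrick, Laaser, and Saxe (1993). They find the extremum of $N$ numbers from a universe of size $n$ with $\Theta(N+\log n)$ unary tests, which is the analogue for a finite list of controls. Backtracking against unreliable comparisons appears in Feige, Raghavan, Peleg, and Upfal (1994) and Karp and Kleinberg (2007). Their errors are random, whereas ours come from stopping an optimizer early and can persist under repetition. Level methods (Lemaréchal, Nemirovskii, and Nesterov 1995) and mixed-integer convex optimization (Basu, Jiang, Kerger, and Molinaro 2023) rely on convexity in the outer variable, which is absent here.

### 3.3 Resumable Tests

**Accelerated gradient method.** Suppose that every $G(\cdot,b)$ has a $\beta$-Lipschitz gradient, and that a call returns the exact value and gradient. Put $Q=\lceil\sqrt{2\beta D^2/\varepsilon}\rceil$. Each record holds a point of $U$, denoted by the same letter. We split the accelerated step of Auslender and Teboulle (2006) into two alternatives.

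With $\gamma=2/(|y|+2)$, let $\ell$ be the tangent of $G(\cdot,b)$ at $(1-\gamma)y+\gamma z$. Let $z^+$ attain

$$\phi=\min_{v\in U}\Big\{\ell(v)+\frac{\beta\gamma}2\|v-z\|^2\Big\}.$$

If $\phi>\beta\gamma D^2/(2Q)$, extend $z$ to $z^+$. Otherwise extend $y$ to $y^+=(1-\gamma)y+\gamma z^+$.

**Corollary 1** *In this setting, for $n\ge4$, an $\varepsilon$-solution can be found with $O\big(\log n+\sqrt{\beta D^2/\varepsilon}\,\log\log n\big)$ calls.*

*Proof.* If $b\ge b^*$, then $\ell(u^*)\le0$. Strong convexity of the minimized function gives

$$\phi+\frac{\beta\gamma}2\|u^*-z^+\|^2\le\frac{\beta\gamma}2\|u^*-z\|^2.$$

Each extension of $z$ at such a level thus lowers $\|u^*-z\|^2$ by more than $D^2/Q$. This proves (T1).

Smoothness and convexity give

$$G(y^+,b)\le\ell(y^+)+\frac{\beta\gamma^2}2\|z^+-z\|^2\le(1-\gamma)G(y,b)+\gamma\phi .$$

We claim that after $t\ge1$ extensions at nondecreasing levels ending with $b$,

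$$G(y,b)\le\frac{2t\beta D^2}{Q(t+1)^2}.$$

For $t=1$ this holds because $\gamma=1$. The induction step uses (B) and

$$\frac t{t+2}\cdot\frac{2t}{(t+1)^2}+\frac2{(t+2)^2}\le\frac{2(t+1)}{(t+2)^2}.$$

For $t\ge Q$ the bound is at most $2\beta D^2/Q^2\le\varepsilon$. This proves (T2), and Theorem 2 applies. □

**Cutting plane method.** In the *separation model*, each nonempty set $F_b=\{u\in U:G(u,b)\le0\}$ has volume at least $2^{-q}\operatorname{vol}U$, for a known positive integer $q$. A query $(u,b)$ either confirms $u\in F_b$ or returns a *cut*, meaning some closed half-space that contains $F_b$ and excludes $u$. We use the theorem of Grünbaum (1960): a half-space whose interior misses the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Corollary 2** *In the separation model, for $n\ge4$, the level $b^*$ and a point of $F_{b^*}$ can be found deterministically with $O(\log n+q\log\log n)$ queries.*

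*Proof.* Let $z$ hold a convex set, initially $U$. A step queries its centroid. If the centroid is feasible, extend $y$ by storing it. Otherwise extend $z$ by intersecting it with the cut. A set of volume zero is extended without a query.

Cuts at levels $b\ge b^*$ retain $F_{b^*}$, and $(1-1/e)^2<1/2$. Hence (T1) holds with $Q=2q$, and (T2) holds with $\varepsilon=0$. □

**Derivative-free method.** Suppose that every $G(\cdot,b)$ is $M$-Lipschitz, and that simulations return only independent unbiased values in $[-1,1]$. Let $0<\varepsilon\le\min\{1,MD\}$ and put

$$\kappa=\varepsilon/10,\qquad q=\lceil d\log_2(20MD/\varepsilon)\rceil,\qquad\delta'=\delta/(Cq^3),$$

where $C$ is a large absolute constant.

Take any single-level solver that, given $b$ and $\|a\|\le2M$, minimizes $G(\cdot,b)+\langle a,\cdot\rangle$ to within $\kappa$, with probability $1-\delta'$, from at most $S$ simulations. The method of Agarwal, Foster, Hsu, Kakade, and Rakhlin (2013) is one choice. The number $S$ does not depend on $n$.

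We also use the following consequence of Gretta and Price (2023, Theorem 1.1). Given coins with head probabilities $0=\pi_0\le\dots\le\pi_s=1$ and $0<\rho<1/4$, one can find an $i$ with $\pi_i<1/2+\rho$ and $\pi_{i+1}>1/2-\rho$, with probability $1-\delta'$, from $O(\rho^{-2}\log(s/\delta'))$ flips.

**Corollary 3** *In this setting an $\varepsilon$-solution can be found, with probability at least $1-\delta$, from*

$$O\Big(\varepsilon^{-2}\log n+q^2\log q\,\big(S+\varepsilon^{-2}\log(q/\delta)\big)\Big)$$

*simulations, with an absolute implied constant.*

*Proof.* Give each estimate and subroutine failure probability $\delta'$, and suppose that none fails.

We first construct a cut through an interior point $x$ with $G(x,b)>5\kappa$. This follows the principle of separation from optimization (Grötschel, Lovász, and Schrijver 1981). The function

$$\psi(a)=\min_{v\in U}\{G(v,b)+\langle a,v-x\rangle\}$$

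is $D$-Lipschitz, and equals $G(x,b)$ when $-a$ is a subgradient at $x$. So $\psi>4\kappa$ on a ball of radius $\kappa/D$, which fills at least a fraction $2^{-q}$ of $\{\|a\|\le2M\}$.

Run the centroid method on this larger ball for at most $2q$ trials. At a trial point $a$, obtain $v$ from the solver and estimate $G(v,b)+\langle a,v-x\rangle$ to within $\kappa$. If the estimate is below $3\kappa$, every $a'$ with $\psi(a')>4\kappa$ satisfies $\langle a'-a,v-x\rangle>0$, and we cut accordingly. By the volume bound, some trial has an estimate of at least $3\kappa$. There $\psi(a)\ge\kappa$, so $G(v,b)<\kappa$ implies $\langle a,v-x\rangle>0$. This gives a half-space through $x$ that contains $\{G(\cdot,b)<\kappa\}$. If $a=0$, that set is empty and any half-space through $x$ will do.

Now let $z$ hold a convex body, initially $U$, with centroid $x$. A step estimates $G(x,b)$ to within $\varepsilon/4$. If the estimate is at most $3\varepsilon/4$, extend $y$ by storing $x$. Otherwise $G(x,b)>5\kappa$, and we extend $z$ by the cut just constructed. The set $\{G(\cdot,b^*)<\kappa\}$ contains a copy of $U$ scaled by $\kappa/(2MD)$ about $u^*$. Hence this is a resumable test of length $Q=2q$.

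Run the search with $k_0=1$, $H=\lceil L/Q\rceil$ and $J=\lceil\log_2(3Q)\rceil$. The correctness argument of Theorem 2 applies with $\mu=Q$.

Only Refine$_0$ is changed. Choose levels $l=b_0<\dots<b_s=r$, with $s\le2^H$ and gaps at most $\lceil(r-l)2^{-H}\rceil$. One simulation at an interior $b_i$ yields a coin with

$$\pi_i=\tfrac12+\tfrac14\big(\tfrac34\varepsilon-G(x,b_i)\big),$$

and we set $\pi_0=0$, $\pi_s=1$. Noisy search with $\rho=\varepsilon/16$ finds an $i$ such that $G(x,b_i)>5\kappa$ unless $i=0$, and $G(x,b_{i+1})<\varepsilon$ unless $i+1=s$. Take $(b_i,b_{i+1}]$ as the middle interval. Extending $z$ at $b_i$ and $y$ at $b_{i+1}$ gives the outer brackets where they are needed.

There are $O(q)$ such searches, each using $O(\varepsilon^{-2}(H+\log(1/\delta')))$ simulations. There are $O(q\log q)$ steps, each using $O(q)$ solver calls and estimates. Summing these costs and applying a union bound completes the proof. □

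## 4 LOWER BOUNDS

### 4.1 Both Terms Are Necessary

The next result combines two standard information arguments. It shows that Theorem 1 is optimal up to an absolute constant in the stated range.

**Theorem 3** *Let $\max\{\sigma,MD\}\le B$, $0<\varepsilon\le\frac18\min\{\sigma^2/B,MD\}$ and $\delta\le1/8$. Let $U$ be a ball of diameter $D$ in dimension $d\ge M^2D^2/\sigma^2$. Consider methods, possibly randomized, that return an $\varepsilon$-solution with probability $1-\delta$ on every instance satisfying (A)–(E). Their least worst-case number of simulations is*

$$\Theta\left(\frac{M^2D^2+\sigma^2\log(n/\delta)}{\varepsilon^2}\right).$$

*Proof.* The upper bound is Theorem 1. Suppose that a method uses at most $t$ simulations.

First take $G(u,b)=2\varepsilon\mathbf 1_{\{b<b^*\}}$, $Z=0$, and $Y\in\{\pm\sigma\}$ with mean $G$. A solution identifies $b^*$. By the chain rule, the transcripts under any two values of $b^*$ have Kullback–Leibler divergence $O(t\varepsilon^2/\sigma^2)$. The two-point testing bound and Fano's inequality together give $t=\Omega(\sigma^2\varepsilon^{-2}\log(n/\delta))$.

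Next center $U$ at the origin, put $\rho=8\varepsilon/(MD)$, and draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $Z$ have independent coordinates in $\{\pm Md^{-1/2}\}$ and mean $-\rho Mv$. At every level and control, return the tangent $\ell(x)=4\varepsilon+\langle Z,x\rangle$. Then $G(u,b)=4\varepsilon-\rho M\langle v,u\rangle$, and the assumptions hold with $Y^x=\ell(x)$.

A solution has $\langle v,\hat u\rangle\ge3D/8$, so $\mathbb E\langle v,\hat u\rangle\ge D/4$. The mutual information between the data and any one coordinate of $v$ is at most $t\rho^2$. Pinsker's inequality then gives $\mathbb E\|\mathbb E[v\mid\text{data}]\|^2\le2t\rho^2$. By Cauchy–Schwarz, $D/4\le(D/2)\sqrt{2t}\,\rho$, that is, $t\ge M^2D^2/(512\varepsilon^2)$. □

### 4.2 The Iterated Logarithm Is Necessary

Theorem 3 and the result of Gao et al. (1993) suggest that the two costs always add exactly. In the separation model this is false.

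**Theorem 4** *Let $L=\lceil\log_2n\rceil$ be sufficiently large, $q\ge\sqrt L$ and $1\le K\le\log_2L$. There is a dimension $d$ such that, on $U=[0,1]^d$, every deterministic algorithm that finds $b^*$ in the separation model needs, in the worst case, at least*

$$\min\Big\{\frac{Kq}{44},\ \frac14L^{1+1/(30K)}\Big\}\tag{4}$$

*queries. Consequently, no function of order $o(\log\log n)$ can replace $\log\log n$ in Corollary 2.*

We use a resisting oracle in the sense of Nemirovski and Yudin (1983). It keeps several hiding places for the feasible set, of geometrically increasing cost, arranged so that each query damages only one. If the algorithm neglects one for too long, the oracle moves there and undoes the recent progress in $b$.

*Proof.* Any nested family of closed convex sets with $F_n\ne\emptyset$ is admissible under (A)–(C): take $G$ to be the distance to $F_b$, or a large constant if $F_b$ is empty. Suppose that an algorithm stops after $t$ queries, with $t$ less than (4). We may assume that it never repeats a query.

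*Parameters.* Put

$$m=\lfloor\tfrac1{10}\log_2L\rfloor,\quad T_0=\lfloor L/2^{m+1}\rfloor,\quad d_i=\lfloor2T_{i-1}/K\rfloor,\quad T_i=2T_{i-1}+d_i\quad(1\le i\le m),$$

and let $N=m4^m$ and $\tau=32^{-2m(N+2)}$. For large $L$ we have $T_0\ge K$, so $T_{i-1}/K\le d_i\le2T_{i-1}/K$. Also $N\log_2(1/\tau)=O(L^{0.4}\log^3L)$. It follows that

$$d_{i+1}\ge2d_i,\qquad \tfrac14L^{1+1/(30K)}\le T_m\le4^mT_0,\qquad\tau^N\ge2^{-q/2},\qquad N\le L/2-2.\tag{5}$$

Write $u=(s,x)$, where $s$ has $N$ coordinates. The coordinates of $x$ form blocks $X_1,\dots,X_m$ of sizes $d_1,\dots,d_m$. The coordinates of $s$ are *opened* one at a time, and $\bar u$ denotes $u$ with its unopened coordinates set to zero. Distances are in the maximum norm.

*State of the oracle.* The oracle keeps integers $l<r$, initially $0$ and $n$. It also keeps some *live targets* $\{p_i\}\times A_i$, where $0\le i\le m$, $p_i\in\{0,1\}^N$ and $A_i$ is a box. Target $0$ is always live. Initially it is the only one, with $p_0=0$ and $A_0$ the unit cube. Let $\omega_a$ be the side length of $A_0$ in coordinate $a$. There are two operations.

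- *Create $i$.* Open a coordinate $\nu$ and set $p_i=p_0+e_\nu$. Choose $A_i\subseteq A_0$ with side $32^{-2(i-j)}\omega_a$ for $a\in X_j$, $j<i$, and side $\omega_a$ elsewhere. Mark all of $X_i$ unused. Save $l_i=l$, then set $l=\lfloor(l+r)/2\rfloor$.
- *Adopt $i$.* Discard target $0$, rename target $i$ as target $0$, and reset $l=l_i$. Shrink each other live box, in every coordinate $a$, by the factor by which $\omega_a$ has just decreased.

Each live target $i\ge1$ has a private coordinate, namely the one opened at its creation. That coordinate equals $1$ on this target and $0$ on all other live targets.

Queries will be assigned types below. A *round of order $0$* lasts for $T_0$ queries of type $0$. A *round of order $i\ge1$* is a sequence of *attempts*. An attempt creates target $i$ and plays two rounds of order $i-1$. If target $i$ is then no longer live, the round ends. Otherwise the target is adopted and a new attempt starts. No target $1,\dots,i$ is live when a round of order $i$ ends.

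The oracle plays one round of order $m$. Since $t<4^mT_0$, at most $4^m$ rounds of order $0$ begin. At most $m$ creations immediately precede each, so there are at most $N$ creations and at most $N$ adoptions. In particular $\omega_a\ge32^{-2mN}$ throughout.

*Answers.* To *separate* $u$ from a convex hull of targets is to return a half-space that excludes $u$, contains the $\tau$-neighborhood of the hull, and ignores the unopened coordinates. This is possible whenever $\bar u$ is farther than $\tau$ from the hull, or the hull is empty. The *level* of a cut is that of the query it answers.

Let $\mathcal H$ be the convex hull of the live targets. A query $(u,b)$ is answered by the first applicable rule.

1. If $b\ge r$, repeat an earlier cut of level at least $b$ that excludes $u$. If there is none, answer "feasible".
2. If $\bar u$ is farther than $\tau$ from $\mathcal H$, separate $u$ from $\mathcal H$.
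3. Choose a convex combination $v=\sum_j\lambda_j(p_j,x_j)$ within $\tau$ of $\bar u$, with $x_j\in A_j$. The *type* of the query is a live index $i$ maximizing $32^{-i}\lambda_i$.
   - If $i\ge1$, take an unused $a\in X_i$ and mark it used. Replace side $a$ of $A_i$ by the end quarter farther from $(x_i)_a$, and separate $u$ from the new hull. If all of $X_i$ is now used, delete target $i$.
   - If $i=0$ and $b\ge(l+r)/2$, answer "feasible" and set $r=b$.
   - If $i=0$ and $b<(l+r)/2$, separate $u$ from the hull of the other live targets, and set $l=\max\{l,b\}$.

*The separations exist.* It suffices to show that $v$ is farther than $2\tau$ from the relevant hull. The choice of type gives $\lambda_j\le32^{j-i}\lambda_i$ for all $j$, and hence $\lambda_i\ge32^{-m}/2$.

For $i=0$, the private coordinates of $v$ sum to $1-\lambda_0$, while they sum to $1$ on the hull of the other targets. The distance is at least $\lambda_0/m>2\tau$.

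For $i\ge1$, suppose that a point $v'=\sum_j\lambda'_j(p_j,x'_j)$ of the new hull is within $2\tau$ of $v$. The private coordinates give $\sum_j|\lambda'_j-\lambda_j|\le4m\tau$. We have $|(x'_i-x_i)_a|\ge\omega_a/4$. Side $a$ of $A_j$ has length $\omega_a$ for $j<i$ and $32^{-2(j-i)}\omega_a$ for $j>i$. Therefore

$$|v'_a-v_a|\ge\lambda_i\omega_a\Big(\frac14-\sum_{j\ne i}32^{-|j-i|}\Big)-4m\tau\ge\frac{\lambda_i\omega_a}8-4m\tau>2\tau,$$

which is a contradiction.

*Consistency.* Write $l_0=l$. The following invariant holds: each live target $j$ has $l_j\le l$, and its $\tau$-neighborhood lies in every cut of level greater than $l_j$. Creation preserves it because earlier cuts ignore the new coordinate. Adoption of $i$ preserves it because every remaining target $j>i$ has $l_j\le l_i$. Shrinking, deletion and the new cuts preserve it by construction.

Thus a point declared feasible at level $b$ satisfies all earlier cuts of level at least $b$. Afterwards $r\le b$, so no new half-space is introduced at those levels.

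At the end, take any $h\in(l,r]$. Set $F_b=\emptyset$ for $b<h$. For $b\ge h$, let $F_b$ be the intersection of $U$ with all cuts of level at least $b$. These sets are nested and agree with every answer. For $b\ge h$ they have volume at least $\tau^N\operatorname{vol}A_0$. It remains to show that this is at least $2^{-q}$, and that $h$ has at least two possible values.

*Volume.* Give an adoption of target $j$ the weight $d_j$. We claim that a completed round of order $i$ whose adoptions have total weight $W$ contains at least $T_i+KW$ queries of types at most $i$.

This is clear for $i=0$. By induction, the two subrounds of an attempt contain at least $2T_{i-1}$ queries of types below $i$, beyond $K$ times the weight of their own adoptions. If the attempt ends in adoption, these pay for it, because $2T_{i-1}\ge Kd_i$. The last attempt also contains the $d_i$ queries of type $i$ that deleted its target, which gives $T_i$. This proves the claim.

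Since $t<T_m$, the round of order $m$ is unfinished. Every adoption lies in a maximal attempt that ended in adoption. Such attempts are disjoint in time, and each pays for all its adoptions. The total weight is therefore at most $t/K<q/44$.

By (5), adopting target $i$ lowers $\log_2\operatorname{vol}A_0$ by at most

$$2d_i+10\sum_{j<i}(i-j)d_j\le22d_i .$$

Hence $\operatorname{vol}A_0\ge2^{-q/2}$, and $\tau^N\operatorname{vol}A_0\ge2^{-q}$.

*Remaining candidates.* A creation or a query of type $0$ at most halves $r-l$. An attempt that ends in adoption, taken as a whole, also at most halves it: $r$ stays above the midpoint set at creation, and $l$ is restored. Outside such attempts there are at most $2^mT_0\le L/2$ queries of type $0$. By (5),

$$r-l\ge n\,2^{-N-L/2}\ge2 .$$

Two admissible instances with different $b^*$ thus produce the same transcript, and the algorithm errs on one of them. This proves (4).

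For the last assertion, let $1\le g(L)=o(\log L)$. Take $q=\lceil L/g(L)\rceil$ and $K=\sqrt{g(L)\log_2L}$. Then $L+q\,g(L)=O(L)$, whereas both terms of (4), divided by $L$, tend to infinity. □

## 5 CONCLUDING REMARKS

Sizing a resource does not require solving the control problem at each level visited. With bounded stochastic gradients, the entire search costs a constant multiple of one optimization plus one noisy binary search. For general resumable tests, backtracking at every dyadic scale loses only a factor $\log\log n$ on the optimization term, and Theorem 4 rules out a deterministic guarantee of the same form with a smaller factor.

These are worst-case counts of oracle calls. The constants have not been optimized, and the work of computing centroids is not counted. We have not determined whether randomization removes the iterated logarithm, or whether it is needed in Corollary 1.
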